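# Derandomizing and Splitting Lists in Computable Language Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study language identification in the limit with a list of $k$ guesses. Charikar, Pabbaraju and Tewari proved two structural theorems for this problem when the learner is an arbitrary function. A randomized learner that succeeds with probability above $k/(k+1)$ can be derandomized, and a learner with $k$ guesses can be split into $k$ learners with one guess each. We ask whether lists can still be derandomized and split when the learner is a program and its guesses are grammars.

We answer both questions exactly. Derandomization with the same list size is possible if and only if $k=1$ and the success probability exceeds $1/2$, or $k=2$ and it exceeds $4/5$. For every $k\ge3$, some collection is $k$-list identified *with probability one* by a randomized program, but by no deterministic program. Lists cannot be split at all: one team of list learners can always be replaced by another if and only if the list sizes of the first can be packed into bins given by the list sizes of the second. The proofs go through a characterization of such simulations by a finite game of online chain partitioning.

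## 1 Introduction

In Gold's model of language identification in the limit [Gol67], a learner reads an enumeration of an unknown language and proposes a grammar after each string. It succeeds if, from some point on, every proposal generates the language. Few natural collections can be learned in this way, and Angluin [Ang80] explained why through her tell-tale condition.

Charikar, Pabbaraju and Tewari [CPT25] let the learner propose a list of $k$ guesses, of which one must be correct. They characterized the collections learnable with lists and showed that the notion is very robust. A $k$-list identifiable collection *stratifies* into $k$ identifiable collections. A probabilistic $k$-list identifier with success probability greater than $k/(k+1)$ can be *derandomized*, by outputting the $k$ languages that receive the most votes. Consequently, i.i.d. examples do not enlarge the family of learnable collections either.

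These results deliberately leave computation aside, and their proofs compare languages freely. For example, counting votes requires knowing which guesses name the same language. A program that outputs grammars cannot decide this. For a single guess the difficulty is only apparent, because one can write a grammar for the set of strings generated by a majority of the given grammars. For longer lists there is no evident substitute. This leads to our question: *can a computable list identifier be derandomized, and can it be split, by computable means?*

### 1.1 Main Results

We use the classical model of behaviorally correct identification, in which identifiers are computable and a grammar is any program that enumerates a language. For $0<p\le1$, let $D(k,p)$ be the least $\ell$ such that every collection that is computably $k$-list identifiable with probability $p$ is computably $\ell$-list identifiable without randomness. Our first result determines when derandomization is free.

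**Theorem 1 (Derandomization Thresholds).** *$D(k,p)=k$ if and only if either $k=1$ and $p>1/2$, or $k=2$ and $p>4/5$. In particular, for every $k\ge 3$ there is a collection that is computably $k$-list identifiable with probability $1$ but has no deterministic computable $k$-list identifier.*

The table shows the success probabilities that permit derandomization.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Arbitrary identifiers (sufficient, by [CPT25]) | $p>1/2$ | $p>2/3$ | $p>k/(k+1)$ |
| Computable identifiers (exact) | $p>1/2$ | $p>4/5$ | none, not even $p=1$ |

The coins can be extracted from the data. With three guesses, random examples therefore do help.

**Corollary 2.** *For every $k\ge3$ there is a collection that is not computably $k$-list identifiable, although a deterministic computable $k$-list identifier identifies each of its languages almost surely on i.i.d. examples from any distribution whose support is that language.*

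Derandomization is possible with longer lists, but the list size must grow by a constant factor however close the success probability is to one.

**Theorem 3 (Longer Lists).** *Let $w=\lfloor k/p\rfloor$. Then $D(k,p)\le w(w+1)/2$. If $p<1$, then $D(k,p)\ge k+\lfloor (k-1)/2\rfloor$.*

In particular, $D(2,p)=3$ for $2/3<p\le4/5$. We do not determine the exact value of $D(k,p)$ for $k\ge3$.

Next we turn to stratification. Without computability, it implies that a team of list identifiers is measured by its total number of guesses alone. With computability, each list is indivisible.

**Theorem 4 (Bin Packing).** *For positive integers $k_1,\dots,k_a$ and $\ell_1,\dots,\ell_b$, the following are equivalent.*

1. *Every union $\mathcal C_1\cup\dots\cup\mathcal C_a$, with $\mathcal C_i$ computably $k_i$-list identifiable, is a union $\mathcal C'_1\cup\dots\cup\mathcal C'_b$, with $\mathcal C'_j$ computably $\ell_j$-list identifiable.*
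2. *Items of sizes $k_1,\dots,k_a$ can be packed into bins of capacities $\ell_1,\dots,\ell_b$.*

*Moreover, for every $k\ge2$, some computably $k$-list identifiable collection is not a finite union of computably $(k-1)$-list identifiable collections.*

A list identifier is described in [CPT25] as a team whose members may communicate. Theorem 4 shows that two communicating programs can learn a collection that no finite number of isolated programs can.

All our counterexamples consist of pairwise disjoint infinite languages, so the obstacles are purely computational. The use of general grammars is essential. If membership in the hypotheses is uniformly decidable, both theorems of [CPT25] hold computably (Proposition 16).

### 1.2 Other Related Work

**List Identification.** Stratification was used in [CKP26] to relate lists to annotated examples. Mehrotra, Saberi, Velegkas and Yi [MSVY26] showed that it fails when convergence is required after a target-dependent number of distinct examples. Their obstruction is combinatorial and concerns that stronger success criterion. We keep the original criterion.

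**Teams and Probabilistic Inference.** Teams were introduced by Smith [Smi82]. For learning total functions, Pitt [Pit89] showed that probability above $1/2$ can be derandomized, and that probabilistic, team and frequency identification give the same hierarchy. Cycling through a list gives frequency identification, so lists do split in that setting. Angluin [Ang88] related probabilistic identification to random examples.

Jain and Sharma [JS95] studied when a team of language learners can be aggregated into one learner. They found the threshold $5/6$ for learners that vacillate between two grammars, both of which must be correct. That is a different criterion from having two guesses. Reducing a comparison of teams to a finite game goes back at least to [AAFGS97], which treats one-shot learning of functions.

**Enumeration Games.** Solovay [Sol77] compared randomized and deterministic enumeration of a single set, using a game due to Martin; see also [Ver07]. Shekhovtsov, Zakharov and Vereshchagin [SZV23] reduced this problem from infinite sets to finite ones, and our Lemma 7 is a statement of the same kind. Felsner [Fel97] showed that up-growing orders of width $w$ can be partitioned online into $w(w+1)/2$ chains. The upper bound in Theorem 3 applies these known ideas. The main new ingredients are the strategies behind Theorem 1 and the construction that turns a winning strategy into a lower bound for identification in the limit.

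## 2 Overview of Techniques

**Merging Grammars.** Think of a grammar as a set that grows over time. A derandomizer watches $n$ lists of $k$ growing sets and must grow $k$ sets of its own. Whenever most lists contain a common set $Z$, all growth might stop, so the derandomizer must raise one of its sets to $Z$. It can never remove an element. In effect, it partitions the successive sets $Z$ into chains, online.

**Two Guesses.** Suppose the common sets are $\{1\}$, then $\{2\}$, then $\{1,2,3\}$. The derandomizer must give up either $\{1\}$ or $\{2\}$. If it gives up $\{1\}$, the next common set is $\{1,4\}$, which it cannot reach. The other case is symmetric. Five lists can arrange that each of the four sets is reached by four of them. This is the source of the threshold $4/5$.

**Three Guesses.** Let $Z_t=\{t\}$ for $t\le3$ and $Z_t=\{1,\dots,t-2\}\cup\{t\}$ for $t\ge4$. Three sets are needed at the start, but two suffice afterwards. List number $m$ rotates its three sets for a while, parks one at $Z_m$, and continues with the other two.

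If the derandomizer never parks a set, all its sets become large while every list keeps a small one in reserve. If it first parks at $Z_m$, then soon all three of its sets contain $m$, and only list $m$ shares this defect. Either way, all lists but at most one can reach a set that the derandomizer cannot.

**Passing to the Limit.** An identifier may ignore any finite amount of evidence. To force one move, we start building an infinite language out of infinitely many copies of the play so far. If the identifier is to learn this language, a guess made during one copy must generate a string from a later copy. We withhold that string and continue the play in the former copy. The earlier copies are made harmless by adding all their strings to the language. This is possible because the identifier never sees negative examples.

**Probability One.** In the three-guess strategy, a list is lost only in the last round. We repeat the strategy with $2,4,8,\dots$ lists and follow a fresh random list each time. By the Borel–Cantelli lemma, we almost surely follow a lost list only finitely often.

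**Roadmap.** Section 3 fixes definitions. Section 4 introduces the game and states the characterization, which is proved in Sections 5 and 6. Section 7 treats stratification, Section 8 derandomization, and Section 9 decidable hypotheses.

## 3 Preliminaries

Strings are natural numbers, and tuples are coded as strings. We write $[n]=\{1,\dots,n\}$, and $\operatorname{cont}(\sigma)$ for the set of entries of a sequence $\sigma$. Let $W_1,W_2,\dots$ be a standard numbering of the computably enumerable (c.e.) sets, and let $W_{e,s}$ be the part of $W_e$ enumerated in $s$ steps. A *language* is a nonempty c.e. set $L$, and $e$ is a *grammar* for $L$ if $W_e=L$. An *enumeration* of $L$ is an arbitrary infinite sequence whose set of entries is $L$.

**Definition (Computable List Identification).** A computable $k$-list identifier is a computable map $M:\mathbb N^*\to\mathbb N^k$. It *identifies* $L$ if, on every enumeration $x_1,x_2,\dots$ of $L$, the list $M(x_1,\dots,x_t)$ contains a grammar for $L$ for all large $t$. It identifies a collection if it identifies every language in it.

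As in [CPT25], a *probabilistic* identifier also receives one fair random bit per step. It identifies a collection *with probability $p$* if, for every language in the collection and every enumeration of it, the condition above holds with probability at least $p$. From now on all identifiers are computable.

**Definition (Teams).** Fix list sizes $k_1,\dots,k_a$ and a family $\mathcal S$ of nonempty subsets of $[a]$. A collection is *$\mathcal S$-identifiable* if there are identifiers $A_1,\dots,A_a$, with these list sizes, such that for each language $L$ in the collection there is $S\in\mathcal S$ for which every $A_i$ with $i\in S$ identifies $L$.

We call the elements of $[a]$ *members*. Suppose all $k_i$ equal $k$ and all sets in $\mathcal S$ have size at least $pa$. Then every $\mathcal S$-identifiable collection is $k$-list identifiable with probability $p$: select a uniform member by rejection sampling and follow it.

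## 4 The Quorum Game

Fix $k_1,\dots,k_a$. The *slots* of member $i$ are the pairs $(i,r)$ with $r\in[k_i]$, and $\Gamma$ is the set of all slots. A *quorum with support $S$* consists of exactly one slot of each member of $S$. It is an *$\mathcal S$-quorum* if $S\in\mathcal S$.

**Definition (Quorum Game).** In round $t=1,2,\dots$, Presenter plays an $\mathcal S$-quorum $Q_t$ and Colorer answers with a color $c_t\in[\ell]$. Let $\preceq$ be the partial order on rounds generated by
$$s\prec t\quad\text{whenever } s<t \text{ and } Q_s\cap Q_t\neq\emptyset .$$
The *top* of a color is the latest round that has received it. A color is *legal* in round $t$ if it is unused or its top $s$ satisfies $s\prec t$. Colorer must use a legal color, and loses if there is none. The *value* $\operatorname{val}(\mathcal S)$ is the least $\ell$ for which Colorer has a strategy that never loses. We set $\operatorname{val}(\emptyset)=0$.

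Thus each color class must be a chain. Coloring each round by one of its slots shows that $\operatorname{val}(\mathcal S)\le|\Gamma|$.

We say that a slot $g$ *knows* round $s$ if $g\in Q_t$ for some round $t\succeq s$ already played. When a new quorum is played, the rounds below the new round are exactly those previously known to one of its slots. A *down-set* is a set of rounds closed downward under $\preceq$. The rounds known to a slot form a down-set.

**Lemma 5.** *From $k_1,\dots,k_a$, $\mathcal S$ and $\ell$, one can compute either a strategy for Colorer that never loses, or a number $N$ such that Presenter can win within $N$ rounds.*

*Proof.* Let $K_c$ be the set of slots that know the top of $c$, with $K_c=\Gamma$ if $c$ is unused. Color $c$ is legal for $Q$ exactly when $K_c\cap Q\ne\emptyset$. After $Q$ receives color $c$, the set $K_c$ becomes $Q$, every other $K_{c'}$ that meets $Q$ becomes $K_{c'}\cup Q$, and the rest are unchanged. So the game is played on the finitely many positions $(K_1,\dots,K_\ell)$.

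The sets of positions from which Presenter can win within $N$ rounds are computable by backward induction, and they stabilize as $N$ grows. If the initial position lies outside the limit set, Colorer can stay outside it forever. ∎

**Theorem 6 (Characterization).** *The following are equivalent.*

1. *Every $\mathcal S$-identifiable collection is a union $\mathcal C_1\cup\dots\cup\mathcal C_b$ with $\mathcal C_j$ being $\ell_j$-list identifiable.*
2. *$\mathcal S$ can be partitioned into possibly empty families $\mathcal S_1,\dots,\mathcal S_b$ with $\operatorname{val}(\mathcal S_j)\le\ell_j$ for all $j$.*

In particular, $\operatorname{val}(\mathcal S)$ is the least list size that suffices for all $\mathcal S$-identifiable collections.

## 5 Upper Bound

A strategy for Colorer gives a way to merge grammars without comparing them.

**Lemma 7 (Merging).** *Suppose $\operatorname{val}(\mathcal S)\le\ell$. From the parameters of the game and grammars $(e_g)_{g\in\Gamma}$, one can compute grammars $f_1,\dots,f_\ell$ with the following property. If some $\mathcal S$-quorum $Q$ has $W_{e_g}=L$ for all $g\in Q$, then $W_{f_c}=L$ for some $c$.*

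*Proof.* We enumerate the sets $W_{f_c}$ while playing against the strategy from Lemma 5. We keep finite sets $Y_g\subseteq W_{e_g}$, initially empty, and visit the $\mathcal S$-quorums cyclically. Suppose that at stage $s$ we visit $Q$, which has been played $n$ times. Put
$$Z=\bigcup_{g\in Q}\bigl(Y_g\cup W_{e_g,n}\bigr).$$
If $Z\subseteq W_{e_g,s}$ for every $g\in Q$, we play $Q$ and receive a color $c$. We then enumerate $Z$ into $W_{f_c}$ and set $Y_g=Z$ for all $g\in Q$. The sets $Y_g$ only grow, so the sets $Z$ attached to the rounds increase along $\preceq$.

Suppose a quorum $Q'$ is played infinitely often. The sets $Z$ of its rounds increase, and their union $L'$ equals $W_{e_g}$ for every $g\in Q'$. Some color $c$ is given to infinitely many of these rounds. Every round of color $c$ lies below one of them, so $W_{f_c}=L'$.

Now let $Q$ and $L$ be as in the statement. If all quorums meeting $Q$ were played finitely often, the set $Z$ computed for $Q$ would eventually be a fixed finite subset of $L$. Then $Q$ would be played again, a contradiction. So some $Q'$ meeting $Q$ is played infinitely often, and for it $L'=L$. ∎

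*Proof of (2) ⇒ (1) in Theorem 6.* At each step, the $j$-th identifier applies Lemma 7, for $\mathcal S_j$, to the current lists of $A_1,\dots,A_a$. Suppose all members of some $S\in\mathcal S_j$ identify $L$. On any enumeration of $L$, at every late step some quorum with support $S$ holds only grammars for $L$. Hence the $j$-th identifier identifies $L$. ∎

## 6 Lower Bound

Fix programs $M_1,\dots,M_b$ with list sizes $\ell_1,\dots,\ell_b$. Let $H_j(\rho,c)$ be the set generated by the $c$-th entry of $M_j(\rho)$, or the empty set if $M_j(\rho)$ is undefined. These sets are uniformly c.e.

We describe a computable process that allocates fresh strings in increasing order. For each allocated string $y$ and each slot $g$, it enumerates a set $G(y,g)$. Member $i$ will output grammars for its $k_i$ sets $G(y,(i,r))$, where $y$ is the largest string it has seen. The process may *rename* these $k_i$ sets among themselves, separately for each $y$. This is only bookkeeping and does not affect the member's output.

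### 6.1 Plans and Blocks

A *type* is a pair $(j,\pi)$, where $j\in[b]$ and $\pi=Q_1c_1\cdots Q_dc_d$ is a legal play of $\mathcal S$-quorums with $\ell_j$ colors. We write $\varepsilon$ for the empty play.

**Definition (Plan).** A *plan* consists of a finite set $T$ of types and a rule. For each $F\subseteq T$ that contains all the types $(j,\varepsilon)$, the rule selects a set $S\in\mathcal S$. For every $j$, it also selects a type $(j,\pi_j)\in F$ and a quorum $Q^j$ with support $S$, such that $F$ contains no type of the form $(j,\pi_jQ^jc)$.

**Lemma 8.** *If condition (2) of Theorem 6 fails, one can compute a plan in which all the types $(j,\varepsilon)$, and all the types $(j,\pi_jQ^jc)$ arising from its rule, belong to $T$.*

*Proof.* By Lemma 5, choose $N$ such that Presenter wins within $N$ rounds on $\mathcal S'$ against $\ell_j$ colors whenever $\mathcal S'\subseteq\mathcal S$ and $\operatorname{val}(\mathcal S')>\ell_j$. Let $T$ consist of all types with at most $N$ rounds.

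Given $F$, say that $j$ *absorbs* $S$ if, for every $(j,\pi)\in F$ with fewer than $N$ rounds and every quorum $Q$ with support $S$, some $(j,\pi Qc)$ lies in $F$. Suppose every $S\in\mathcal S$ is absorbed by some $j$, and partition $\mathcal S$ accordingly. With $\ell_j$ colors, Colorer survives $N$ rounds on $\mathcal S_j$ by staying in $F$. So $\operatorname{val}(\mathcal S_j)\le\ell_j$ for all $j$, a contradiction.

Hence some $S$ is absorbed by no $j$. The rule selects this $S$ and the witnesses $\pi_j,Q^j$. ∎

A block realizes a play inside one list output by $M_j$.

**Definition (Block).** Let $\sigma$ be a finite sequence. A *block over $\sigma$* of type $(j,Q_1c_1\cdots Q_dc_d)$ consists of a finite set $I$ disjoint from $\operatorname{cont}(\sigma)$, a labeling $\lambda:I\to\{0,\dots,d\}$, and an extension $\rho$ of $\sigma$. For a down-set $D$, put
$$X(D)=\operatorname{cont}(\sigma)\cup\{y\in I:\lambda(y)\in D\cup\{0\}\}.$$
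We require the following at the moment the block is returned.

- **(B1)** $\operatorname{cont}(\sigma)\subsetneq\operatorname{cont}(\rho)\subseteq X(\emptyset)$.
- **(B2)** For each $t\in[d]$, the set $H_j(\rho,c_t)$ contains a string of $I$ with label $t$.
- **(B3)** If $D$ is a down-set, $y\in I\cap X(D)$, and the slot $g$ knows only rounds in $D$, then $G(y,g)\subseteq X(D)$.

Suppose the target language agrees with $X(D)$ on $I$. By (B2), every guess whose color has its top outside $D$ is wrong. By (B3), every slot that knows only rounds in $D$ can still be made correct.

### 6.2 The Construction

Fix a plan. The procedure below takes a set $F\subseteq T$ and a sequence $\sigma$ of previously allocated strings. It tries to return a block over $\sigma$ whose type is not in $F$, and whose set $I$ consists of all strings allocated during the call. The recursion on $F$ is modeled on the McNaughton–Zielonka recursion for infinite games [Zie98]. Withholding a predicted string is the standard way to defeat a behaviorally correct learner (see [CS83]).

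**Procedure** $\mathrm{Build}(F,\sigma)$

1. If $(j,\varepsilon)\notin F$ for some $j$, allocate one string $y$. Return the block of type $(j,\varepsilon)$ with $I=\{y\}$, $\lambda(y)=0$ and $\rho=\sigma y$.

2. Otherwise, let $S$, $\pi_j$ and $Q^j$ be selected by the plan for $F$. Let $D^j$ be the down-set of rounds of $\pi_j$ known to some slot of $Q^j$. Put $\sigma_1=\sigma$.

3. For $h=1,2,\dots$, let $j(h)\in[b]$ be congruent to $h$ modulo $b$. Call $\mathrm{Build}(F\setminus\{(j(h),\pi_{j(h)})\},\sigma_h)$. Denote the resulting block by $B_h$, with associated $I_h,\rho_h,X_h$, and do the following.

   **(a)** If the type of $B_h$ is not $(j(h),\pi_{j(h)})$, return $B_h$ with the strings of $I_1\cup\dots\cup I_{h-1}$ added to it, all with label $0$.

   **(b)** Let $\sigma_{h+1}$ be $\rho_h$ followed by a listing of $X_h(D^{j(h)})$. For all $q\le h$, $y\in I_q\cap\operatorname{cont}(\sigma_{h+1})$ and $g\in Q^{j(q)}$, enumerate $\operatorname{cont}(\sigma_{h+1})$ into $G(y,g)$.

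   **(c)** Search for $q<h$ and a color $c$ such that, with $j=j(q)$:
   - $c$ is legal when $Q^j$ is played after $\pi_j$, and
   - $H_j(\rho_q,c)$ enumerates a string of $I_{q+1}\cup\dots\cup I_h$ within $h$ steps.

   If there are none, go on to $h+1$. Otherwise, let $d$ be the number of rounds of $\pi_j$. For $q'<q$ and $y\in I_{q'}$, rename the sets of $y$ so that those indexed by $Q^{j(q')}$ become indexed by $Q^j$. This is possible because both quorums have support $S$. Return the block of type $(j,\pi_jQ^jc)$ with $I=I_1\cup\dots\cup I_h$ and $\rho=\rho_q$. Its labels are $0$ on $I_1,\dots,I_{q-1}$, those of $B_q$ on $I_q$, and $d+1$ on $I_{q+1},\dots,I_h$.

We will use the following *locality* property, which is immediate from the procedure. A call changes $G(y,g)$ only for strings $y$ allocated during that call. It enumerates only strings of $\operatorname{cont}(\sigma)$ and strings allocated during that call.

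**Lemma 9.** *If $\mathrm{Build}(F,\sigma)$ returns, it returns a block over $\sigma$ whose type is not in $F$. This type is either some $(j,\varepsilon)$ or some $(j,\pi_jQ^jc)$ arising from the rule of the plan.*

*Proof.* We use induction on $|F|$. The claims about the type follow directly from the procedure, and Step 1 clearly returns a block.

*Return in (a).* We have $X_h(D)\subseteq X(D)$ for all $D$, and the two sets agree on $I_h$. So (B1), (B2), and (B3) for $y\in I_h$ are inherited from $B_h$. For $y\in I_q$ with $q<h$, locality and (b) give
$$G(y,g)\subseteq\operatorname{cont}(\sigma)\cup I_1\cup\dots\cup I_{h-1}\subseteq X(\emptyset)$$
for every $g$.

*Return in (c).* Property (B1), and (B2) for $t\le d$, are inherited from $B_q$. The string found in (c) gives (B2) for $t=d+1$. For (B3), take $D$, $y$ and $g$ as in its statement. There are two cases.

Suppose $d+1\notin D$. Then $y\in I_{q'}$ for some $q'\le q$. Also $g\notin Q^j$, since the slots of $Q^j$ know round $d+1$. After the renaming, $G(y,g)$ is therefore a set that has not changed since $B_{q'}$ was returned. If $q'<q$, it lies in $\operatorname{cont}(\sigma_{q'})\cup I_{q'}\subseteq X(\emptyset)$ by locality. If $q'=q$, it lies in $X_q(D)\subseteq X(D)$ by (B3) for $B_q$.

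Suppose $d+1\in D$. Then $D^j\subseteq D$, because $D$ is a down-set. So $X(D)$ contains $X_q(D^j)$ and every $I_{q'}$ with $q'\ne q$. It thus contains $\operatorname{cont}(\sigma_{h+1})$, which covers everything this call enumerated in (b). It remains to consider what $G(y,g)$ held when the block $B_{q'}$ containing $y$ was returned. For $q'\neq q$, this lies in $\operatorname{cont}(\sigma_{q'})\cup I_{q'}\subseteq X(D)$. For $q'=q$, it lies in $X_q(D\setminus\{d+1\})\subseteq X(D)$ by (B3) for $B_q$. ∎

**Lemma 10.** *If $\mathrm{Build}(F,\sigma)$ never returns, there are an infinite language $L$ and a set $S\in\mathcal S$ such that:*

1. *all but finitely many $y\in L$ are allocated during the call, and are such that every member of $S$ has a slot $g$ with $G(y,g)=L$;*
2. *no $M_j$ identifies $L$.*

*Proof.* The set $F$ shrinks in nested calls, so there is a deepest call that never returns. All its subcalls return, and it performs infinitely many iterations. We use the notation of this call.

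The sequences $\sigma_h$ converge to an enumeration of a c.e. set $L$, which is infinite by (B1). Later iterations add only fresh strings, so
$$L\cap I_h=X_h(D^{j(h)})\cap I_h\qquad\text{for all }h.$$

Let $y\in L\cap I_h$ and $g\in Q^{j(h)}$. When $B_h$ is returned, (B3) gives $G(y,g)\subseteq X_h(D^{j(h)})\subseteq L$. Afterwards only step (b) of our call changes this set, and it makes the set equal to $L$. Since $Q^{j(h)}$ has support $S$, this proves the first claim.

For the second claim, fix $h$, put $j=j(h)$, and consider a color $c\in[\ell_j]$.

- If $c$ is illegal for $Q^j$ after $\pi_j$, its top $t$ is not in $D^j$. By (B2), $H_j(\rho_h,c)$ contains a string of $I_h$ with label $t$. That string is not in $L$.
- If $c$ is legal, then $H_j(\rho_h,c)$ contains no string of $I_{h+1}\cup I_{h+2}\cup\cdots$, since otherwise the search in (c) would eventually succeed. But $L$ contains such strings.

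So $M_j(\rho_h)$ contains no grammar for $L$. For each $j$, this happens on infinitely many prefixes $\rho_h$ of our enumeration. ∎

*Proof of (1) ⇒ (2) in Theorem 6.* Suppose (2) fails, and take the plan from Lemma 8. For the $e$-th tuple of programs $(M_1,\dots,M_b)$, run $\mathrm{Build}$ on $T$ and the empty sequence, allocating the strings $(e,1),(e,2),\dots$. By Lemmas 8 and 9, a returned type would lie both inside and outside $T$. So the call never returns, and Lemma 10 gives a language $L_e$.

Let $A_i$ select the input string $y$ with the largest second coordinate and output grammars for its $k_i$ sets belonging to $y$. This is computable, since the sets are uniformly c.e. On any enumeration of $L_e$, the selected string tends to infinity. By the first claim of Lemma 10, the collection $\{L_e:e\in\mathbb N\}$ is $\mathcal S$-identifiable. By the second, no program in the $e$-th tuple identifies $L_e$. Hence (1) fails. ∎

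## 7 Stratification of Computably List Identifiable Collections

*Proof of Theorem 4.* Take $\mathcal S=\{\{1\},\dots,\{a\}\}$. The $\mathcal S$-identifiable collections are exactly the unions $\mathcal C_1\cup\dots\cup\mathcal C_a$ in the statement. Every quorum is a single slot, so two rounds are comparable exactly when they use the same slot. Therefore
$$\operatorname{val}(\mathcal S')=\sum_{\{i\}\in\mathcal S'}k_i\qquad\text{for every }\mathcal S'\subseteq\mathcal S .$$
Condition (2) of Theorem 6 is now the packing condition.

For the last assertion, an item of size $k$ does not fit into $b$ bins of capacity $k-1$, for any $b$. The construction of Section 6 is uniform in $b$. Tag its strings with $b$ and take the union of the resulting collections. A single $k$-list identifier reads the tag and identifies this union. ∎

Theorem 4 also shows that $D(k,p)\ge k$ for all $k$ and $p$.

## 8 Derandomization Thresholds

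In this section there are $n$ members, each with $k$ slots. Note that $D(k,p)$ is nonincreasing in $p$.

### 8.1 Bounded Value ⟹ Derandomization

Let $\mathcal S_{n,\theta}=\{S\subseteq[n]:|S|>\theta n\}$.

**Lemma 11.** *Let $\theta\in(0,1)$ be rational. If $\operatorname{val}(\mathcal S_{n,\theta})\le\ell$ for all $n$, then $D(k,p)\le\ell$ for all $p>\theta$.*

*Proof.* At time $t$, run the probabilistic identifier on all $n=2^t$ sequences of bits and merge the resulting lists by Lemma 7. On an enumeration of the target, the probability of being correct at all times from $t$ onward has limit at least $p$. So for large $t$, more than $\theta n$ of the lists are correct, and then so is the merged list. ∎

*Proof of the upper bound in Theorem 3.* Put $\theta=k/(w+1)<p$. There are $kn$ slots, so no $w+1$ of the $\mathcal S_{n,\theta}$-quorums are pairwise disjoint. For completeness we recall the strategy from [Sol77, Fel97].

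Colorer keeps the used colors in groups $P_1,\dots,P_w$ with $|P_j|\le j$. Within each group, the tops have pairwise disjoint quorums. Given $Q$, let $j$ be least such that $|P_j|<j$ or $Q$ meets the quorum of the top of some $c\in P_j$. Such a $j$ exists, since otherwise $Q$ and $P_w$ give $w+1$ disjoint quorums.

Colorer uses such a color $c$ if there is one, and an unused color $c$ otherwise. With $P_0=\emptyset$, it then replaces $(P_{j-1},P_j)$ by $(P_j\setminus\{c\},\,P_{j-1}\cup\{c\})$. The choice of $j$ preserves the invariant, so at most $w(w+1)/2$ colors are ever used. Now apply Lemma 11. ∎

For $k=1$, this gives the classical fact that $D(1,p)=1$ when $p>1/2$. Two members with $\mathcal S=\{\{1\},\{2\}\}$ have value $2$, so $D(1,1/2)\ge2$ by Theorem 6.

### 8.2 Two Guesses ⟹ Threshold 4/5

**Lemma 12.** *For $k=2$ and every $n$, we have $\operatorname{val}(\mathcal S_{n,4/5})\le2$.*

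*Proof.* Call a round *safe* if at least $n/5$ members have both slots knowing it. Every later quorum contains a slot of such a member, so a safe round lies below all future rounds. Colorer maintains that one of the following holds:

- **(i)** some color is unused or has a safe top;
- **(ii)** the tops of the two colors have disjoint quorums.

Let $Q_t$ be the new quorum. Suppose (i) holds, say for color 1. If color 2 is legal, use it, and (i) persists. Otherwise $Q_t$ is disjoint from the quorum of the top of color 2. Use color 1, which is legal, and (ii) holds.

Suppose (ii) holds, with tops $u$ and $v$. More than $2n/5$ members take part in all three rounds $u,v,t$. Each of them has one slot in $Q_u$ and the other in $Q_v$, and one of these two slots is in $Q_t$. By symmetry, we may assume that more than $n/5$ of them have their $Q_v$-slot in $Q_t$. Then $v\prec t$, and we give $t$ the color of $v$.

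If $Q_t\cap Q_u=\emptyset$, then (ii) persists. Otherwise $u\prec t$, and both slots of each of these members now know $u$. So $u$ is safe and (i) holds. ∎

**Lemma 13.** *For $k=2$ and $n=5$, the family of all four-element sets has value at least $3$.*

*Proof.* Against two colors, Presenter plays as follows. Each entry is the slot used by a member, and a dash means that the member does not take part.

| Round | Member 1 | Member 2 | Member 3 | Member 4 | Member 5 |
|---|---|---|---|---|---|
| 1 | – | 1 | 1 | 1 | 1 |
| 2 | 2 | – | 2 | 2 | 2 |
| 3 | 2 | 1 | – | 1 | 2 |
| 4, if $c_3=c_1$ | 1 | 2 | 1 | – | 1 |
| 4, if $c_3=c_2$ | 1 | 2 | 2 | 2 | – |

Since $Q_1\cap Q_2=\emptyset$, we have $c_1\ne c_2$. If $c_3=c_1$, the tops are rounds 2 and 3, which are known only to slots in $Q_2\cup Q_3$. If $c_3=c_2$, the tops are rounds 1 and 3, which are known only to slots in $Q_1\cup Q_3$. In each case $Q_4$ avoids these slots, so no color is legal. ∎

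Lemmas 11 and 12 give $D(2,p)=2$ for $p>4/5$. Lemma 13 and Theorem 6 give $D(2,4/5)\ge3$. This proves Theorem 1 for $k=2$.

### 8.3 Three Guesses ⟹ No Threshold Below One

The next lemma lets Presenter tie up three colors at the cost of two slots per member.

**Lemma 14 (Parking).** *Consider any position, and any $n$ members with three designated slots each. Presenter can play at most $n+3$ quorums of designated slots, each supported on all $n$ members, so that either Colorer loses or the following holds. There are three distinct colors such that every member, with at most one exception, has at most two slots that know any of their tops.*

*Proof.* Number the members by $[n]$ and the new rounds by $1,2,\dots$. Earlier rounds do not affect the order among the new ones. In rounds $1,2,3$, each member uses its three slots in turn. In round $t\ge4$, member $i$ repeats the slot it used in
$$\begin{cases}\text{round }t-3&\text{if }t\le i+2,\\ \text{round }t-2&\text{if }t\ge i+3.\end{cases}$$
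Rounds $1,2,3$ have pairwise disjoint quorums, so they receive distinct colors. Consecutive rounds always have disjoint quorums, so they are incomparable.

Suppose there is a first $m\in[n]$ with $c_{m+3}\ne c_m$. Presenter stops after round $m+3$. By minimality of $m$, the colors $c_m,c_{m+1},c_{m+2}$ are distinct. Also $c_{m+3}\neq c_{m+2}$. Hence $m$, $m+2$ and $m+3$ are the tops of three distinct colors. Since $m\not\prec m+1$, these tops are known only to slots in $Q_m\cup Q_{m+2}\cup Q_{m+3}$. A member $i>m$ uses the same slot in rounds $m$ and $m+3$. A member $i<m$ uses the same slot in rounds $m$ and $m+2$. So member $m$ is the only exception.

If there is no such $m$, Presenter stops after round $n+3$. The last three rounds are the tops of distinct colors, and every member uses the same slot in rounds $n+1$ and $n+3$. ∎

*Proof of the lower bound in Theorem 3.* Let $r=\lfloor(k-1)/2\rfloor$ and choose $n$ with $n-r\ge pn$. Let $\mathcal S$ consist of the sets of at least $n-r$ members. Initially all members and slots are active.

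Presenter applies Lemma 14 to the active members and three active slots of each, $r$ times in succession. After each application it retires the exceptional member, if there is one. It also retires two slots of every other active member, including those that know any of the three tops. There are enough active slots for each application because $k\ge2r+1$.

Later quorums use only active slots, so no active slot ever comes to know these tops. Each application therefore makes three more colors illegal forever. Finally, Presenter plays $k-2r$ pairwise disjoint quorums of active slots, which need $k-2r$ further colors. Thus $\operatorname{val}(\mathcal S)\ge 3r+(k-2r)=k+r$, and Theorem 6 gives $D(k,p)\ge k+r$. ∎

### 8.4 Probability One Does Not Suffice

The following statement completes the proof of Theorem 1.

**Theorem 15.** *For every $k\ge3$, there are a collection $\mathcal C$ of infinite languages and a probabilistic $k$-list identifier $A$ with the following properties. No deterministic $k$-list identifier identifies $\mathcal C$. For each $L\in\mathcal C$, there is a set of bit sequences of probability one with which $A$ succeeds on every enumeration of $L$.*

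*Proof.* **The plan.** Take $n$ members, $\mathcal S=\{[n]\}$, $b=1$ and $\ell_1=k$. Since $b=1$, we identify types with plays. Presenter first plays the $k-3$ quorums $\{(i,r):i\in[n]\}$ for $r=4,\dots,k$. It then follows Lemma 14 on slots $1,2,3$. Call a legal play of this strategy *final* if the strategy has stopped.

Each of the first $k-3$ rounds is incomparable with every other round. So in a final play all $k$ colors are in use, and every member but at most one has a slot that knows no top.

Let $T_n$ be the finite set of legal, non-final plays of this strategy. Given $F\subseteq T_n$, select a longest play in $F$ and Presenter's next move. This is a plan. By Lemma 9, if $\mathrm{Build}(T_n,\sigma)$ returns, the type of its block is a final play.

**The languages.** Against the $e$-th program $M$, we work in epochs $u=1,2,\dots$. Epoch $u$ has $2^u$ members and allocates strings $(e,u,\nu)$, where the counter $\nu$ increases throughout the construction. Let $\tau_1$ be empty. In epoch $u$, call $\mathrm{Build}(T_{2^u},\tau_u)$. If it returns a block, with associated $I_u,\rho_u,X_u$, do the following.

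1. Choose a member $m_u$ and a quorum $R_u$, with support $[2^u]\setminus\{m_u\}$, whose slots know no top. Let $D_u$ be the down-set of rounds known to these slots.
2. Let $\tau_{u+1}$ be $\rho_u$ followed by a listing of $X_u(D_u)$.
3. For all $v\le u$, $y\in I_v\cap\operatorname{cont}(\tau_{u+1})$ and $g\in R_v$, enumerate $\operatorname{cont}(\tau_{u+1})$ into $G(y,g)$.

We define $L_e$ in two cases. Say that a member is *right at $y$* if one of its sets $G(y,g)$ equals $L_e$.

*Case 1: some epoch $u$ never ends.* Let $L_e$ be the language given by Lemma 10. Then $M$ does not identify $L_e$. All but finitely many $y\in L_e$ come from epoch $u$ and have all $2^u$ members right at $y$.

*Case 2: every epoch ends.* The sequences $\tau_u$ converge to an enumeration of an infinite language $L_e$, and $L_e\cap I_u=X_u(D_u)\cap I_u$. In each epoch, all $k$ colors have their tops outside $D_u$. By (B2), every guess in $M(\rho_u)$ generates a string outside $L_e$, so $M$ does not identify $L_e$. By (B3) and Step 3, every member other than $m_u$ is right at every $y\in L_e\cap I_u$.

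Hence $\mathcal C=\{L_e:e\in\mathbb N\}$ has no deterministic $k$-list identifier.

**The identifier.** The identifier $A$ reads its bits as independent uniform members $\omega_u\in[2^u]$, using $u$ bits for $\omega_u$. At time $t$, it considers the input strings $(e,u,\nu)$ with $u(u+1)/2\le t$, for which $\omega_u$ is already available. It selects the one, $y$, with the largest $\nu$, and outputs grammars for the $k$ sets of member $\omega_u$ at $y$. If there is no such string, it outputs anything.

On any enumeration of $L_e$, the selected counter $\nu$ tends to infinity. In Case 1, $A$ therefore succeeds with every bit sequence. In Case 2, each epoch allocates finitely many strings, so the selected epoch also tends to infinity. Then $A$ succeeds whenever $\omega_u=m_u$ for only finitely many $u$. This event does not depend on the enumeration. Since $\sum_u2^{-u}<\infty$, it has probability one by the Borel–Cantelli lemma. ∎

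*Proof of Corollary 2.* Use the collection from Theorem 15, and let $x_1,x_2,\dots$ be i.i.d. with support $L\in\mathcal C$. We extract bits by von Neumann's method, as in [Ang88, CPT25]. For each pair with $x_{2s-1}\neq x_{2s}$, record which of the two is larger. Since $L$ has more than one string, this almost surely yields infinitely many bits, and they are independent and fair.

When $N$ bits are available, output the list of $A$ on these bits and $x_1,\dots,x_N$. Almost surely, the examples enumerate $L$ and the bits lie in the probability-one set of Theorem 15. That set works for every enumeration, so the dependence between bits and examples is harmless. ∎

The error probability of this identifier at time $t$ tends to zero. For arbitrary identifiers, vanishing error implies $k$-list identifiability [CPT25, Theorem 3]. For computable identifiers and $k\ge3$, it does not.

## 9 Decidable Hypotheses

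Finally, we show that the separations above require undecidable hypotheses. The proof combines the voting scheme of [CPT25] with the locking sequences of [BB75].

**Proposition 16.** *Suppose guesses are indices into a sequence $(L_i)$ for which "$x\in L_i$" is decidable. Then every collection that is computably $k$-list identifiable with probability $p>k/(k+1)$ is computably $k$-list identifiable. Every computably $k$-list identifiable collection is a union of $k$ computably identifiable collections.*

*Proof.* At time $t$, replace each guess $i$ by the least $i'$ with $L_{i'}\cap[t]=L_i\cap[t]$. Let $z$ be the least index of the target $L$. For large $t$, every correct guess is replaced by $z$.

For the first claim, output the $k$ indices that occur in the largest number of the $2^t$ lists. Eventually $z$ occurs in more than a $k/(k+1)$ fraction of the lists, and at most $k$ indices can do so.

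For the second claim, let $M$ be the identifier after the replacement. Call a pair $(\sigma,i)$ *locked* if $\operatorname{cont}(\sigma)\subseteq L$ and $i\in M(\tau)$ for every extension $\tau$ of $\sigma$ within $L$. Every $\sigma$ within $L$ has an extension $\sigma'$ such that $(\sigma',z)$ is locked. Otherwise we could build an enumeration of $L$ on which $M$ omits $z$ infinitely often.

Fix an effective listing of all pairs, and let $\sigma_0$ be empty. Let $(\sigma_j,i_j)$ be the first locked pair such that $\sigma_j$ extends $\sigma_{j-1}$ and $i_j\notin\{i_1,\dots,i_{j-1}\}$. This sequence can be continued until $z$ appears. Since $i_1,\dots,i_j$ all belong to $M(\sigma_j)$, we have $z=i_j$ for some $j\le k$ that depends only on $L$.

Whether a pair is locked can be decided in the limit from any enumeration of $L$: at time $t$, replace $L$ by the examples seen and test only extensions of length at most $t$. Run the definition of $i_j$ with this test on the first $t$ pairs. The result converges to $i_j$ whenever $i_j$ exists, and the $j$-th identifier outputs it. ∎

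The proof relativizes, and membership in $W_e$ is decidable from the halting problem. So a halting oracle restores both theorems of [CPT25] for general grammars.

## References

[AAFGS97] A. Ambainis, K. Apsītis, R. Freivalds, W. Gasarch and C. Smith. Team learning as a game. *ALT*, 1997.

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45, 1980.

[Ang88] D. Angluin. Identifying languages from stochastic examples. Technical report, Yale University, 1988.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.

[CKP26] M. Charikar, J. Kleinberg and C. Pabbaraju. Language identification with succinct machine-independent traces. arXiv:2607.12443.

[CPT25] M. Charikar, C. Pabbaraju and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103.

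[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science* 25, 1983.

[Fel97] S. Felsner. On-line chain partitions of orders. *Theoretical Computer Science* 175, 1997.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.

[JS95] S. Jain and A. Sharma. On aggregating teams of learning machines. *Theoretical Computer Science* 137, 1995.

[MSVY26] A. Mehrotra, A. Saberi, G. Velegkas and C. Yi. Non-uniform language identification in the limit. arXiv:2612.23785.

[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM* 36, 1989.

[Smi82] C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM* 29, 1982.

[Sol77] R. Solovay. On random r.e. sets. In *Non-Classical Logics, Model Theory and Computability*, North-Holland, 1977.

[SZV23] A. Shekhovtsov, G. Zakharov and N. Vereshchagin. Enumerating complexity revisited. arXiv:2312.04187.

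[Ver07] N. Vereshchagin. Kolmogorov complexity of enumerating finite sets. *Information Processing Letters* 103, 2007.

[Zie98] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
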